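# Scheduling Subset Tests When Set Cover Is Easy: A Tight Triple-Logarithmic Gap for Disks and Tree Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous testing, one test is invoked per step, and each of $n$ elements must be covered repeatedly, with urgency given by its priority. The *gap* of an instance compares the best deterministic schedule with the best memoryless random one, under the MAX$_e$ objective. With equal priorities, it is the integrality gap of set cover. We ask how large it can be, with general priorities, on instances whose set cover relaxation can be rounded with little or no loss.

For instances of linear shallow-cell complexity, which include points and disks in the plane, we give a randomized polynomial-time $O(\log\log\log n)$-approximation for both the MAX$_e$ and the SUM$_e$ of worst-case cover times. The best earlier ratios we know for these instances are $O(\log n)$. We prove a matching $\Omega(\log\log\log n)$ lower bound on the gap, already for disks.

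When the tests are the vertices of an edge-weighted tree and the elements are subtrees, set cover has no integrality gap. The worst-case continuous gap is nevertheless $\Theta(1)$ for paths, $\Theta(\log\log\log n)$ for balls, and $\Theta(\log n)$ for arbitrary subtrees.

## 1 Introduction

A test scheduling instance $(E,\mathcal S,\boldsymbol p)$ has $n$ elements with priorities $p_e$, and a family of tests, each covering a subset of the elements. One-time testing must cover each element once. Continuous testing must cover it forever, and charges it its priority times its longest wait. The MAX$_e$ objective is the largest charge, and the SUM$_e$ objective is the total.

Cohen, Kaplan and Mansour [6] build MAX$_e$ schedules from set covers, one for each priority class. In one-time testing they lose only a constant beyond the set cover routine. In continuous testing they lose a further logarithm, and they show that the continuous optimum can exceed the one-time optimum by that much.

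This overhead is already present in the *memoryless* relaxation [5], which draws tests independently from a fixed distribution. The loss in turning a memoryless schedule into a deterministic one is a separate matter. It is $\Theta(\log n)$ in general [3, 11], and the lower-bound instances of [11] are set cover instances with a large integrality gap. Is set cover the only obstacle? That is, if one-time covers can be rounded with a constant loss, can continuous schedules be rounded with a constant loss too?

**Contributions:** The answer is no, and we determine the loss for the standard classes on which set cover is easy.

For instances of linear shallow-cell complexity, we turn any memoryless schedule into a deterministic one in which the worst-case cover time of *every* element is $O(\log\log\log n)$ times its expected memoryless cover time (Section 3). This gives an $O(\log\log\log n)$-approximation for both objectives. The best earlier ratios we know for these instances are the general ones: $O(\log n)$ for MAX$_e$ [3, 11] and $O(\log n)$ for SUM$_e$ [6].

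We then show that the factor $\log\log\log n$ is necessary for MAX$_e$ (Section 4). The instances consist of the vertices and balls of a tree, so their set cover relaxation is exact. This is a bound on the gap to the memoryless optimum. We do not claim hardness of approximation.

Section 5 realizes these instances by points and disks. It follows that disks, which have $\epsilon$-nets of size $O(1/\epsilon)$ [9], need not admit a sequence of points whose every window is such a net. That section also settles the gap for paths and for general subtrees.

## 2 Preliminaries

The *range* $R_e$ is the set of tests that cover $e$, and we assume that it is nonempty. Logarithms are to base 2 unless written $\ln$, and iterated logarithms are taken to be at least 1.

### 2.1 One-time testing

A *tree instance* has the vertices of a tree as its tests and subtrees as its ranges. On such an instance the set cover relaxation is exact for every subset of the elements. To see this classical fact, root the tree, take a subtree whose top vertex is deepest, select that vertex, discard the subtrees containing it, and repeat. The subtrees taken are disjoint, so the cover is no larger than a packing.

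The *traces* on a set $Y$ of tests are the sets $R_e\cap Y$. An instance is *$d$-sparse* if, for every $Y$ and every $k\ge1$, there are at most $d|Y|k^d$ distinct nonempty traces of size at most $k$. For a constant integer $d$, this is linear shallow-cell complexity [2]. It holds for points and disks in the plane, and for points and halfspaces in $\mathbb R^3$, whichever of the two serves as the tests [4].

Sparsity is preserved when we delete elements, delete tests, or duplicate tests. We work with multisets of tests and call their members *points*. Hidden constants may depend on $d$.

The next three lemmas are a form of the quasi-uniform sampling of Varadarajan [13] and Chan et al. [2]. We prove the versions we need, starting from the double sampling of Haussler and Welzl [8]. In all three, $\mathcal F$ is a $d$-sparse family of subsets of $Y$, and $a_0\ge4$ is a large constant.

**Lemma 1.** *Let $Z$ contain each point of $Y$ independently with probability $\pi\le1/2$, and suppose that $a=\pi k\ge a_0$. Call a point* exposed *if it lies in some $F\in\mathcal F$ with $|F|\ge k$ and $F\cap Z=\emptyset$. The expected number of exposed points is at most $2^{-a/4}|Y|$.*

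*Proof.* Let $A_x$ be the event that some $F\ni x$ with $|F|\ge k$ has $F\cap Z\subseteq\{x\}$. It holds when $x$ is exposed, and it is independent of whether $x\in Z$. So $\pi\sum_x\Pr[A_x]$ is the expected number of points $x$ for which some such $F$ has $F\cap Z=\{x\}$.

Given $Z$, fix a witness $F$ for each such $x$. Put each point outside $Z$ into $Z'$ independently with probability $\pi/(1-\pi)$. Each witness has at least $a/2$ points in $Z'$ with probability at least $1/2$. In that case it yields a trace on $Z\cup Z'$ of size greater than $a/2$ whose only point in $Z$ is $x$.

Given $Z\cup Z'$, a trace of size $s$ has exactly one point in $Z$ with probability $s2^{-s}$. By sparsity,
$$\frac\pi2\sum_x\Pr[A_x]\le 2\pi|Y|\sum_{s>a/2}d\,s^{d+1}2^{-s}.$$
The claim follows for large $a_0$. □

**Lemma 2.** *The members of $\mathcal F$ of size at least $k$ can be hit by $O(|Y|/k)$ points, which can be found in expected polynomial time.*

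*Proof.* If $k<2a_0$, take all of $Y$. Otherwise take a sample with $\pi=a_0/k$. The sets it misses consist of exposed points, of which there are at most $|Y|/2$ in expectation. Recurse on these points. The expected total size is at most $2a_0|Y|/k$. □

Given an order on $Y$, the *head* of $F$ consists of all its points except the last $k-1$.

**Lemma 3.** *In the setting of Lemma 1, with $k$ an integer, there is an order on $Y$ such that each point lies in the head of a set missed by $Z$ with probability at most $2^{1-a/4}$. The order can be found with high probability in time polynomial in the input size and $2^a$.*

*Proof.* Apply Lemma 1 to the traces on the points not yet ordered. One of these points is exposed with probability at most $2^{-a/4}$. Estimating the probabilities by sampling, we find a point $x$ within twice this bound and place it next. If $x$ is in the head of a missed set, then it is exposed in the system from which it was chosen. □

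### 2.2 Continuous testing

We follow the notation of [5, 6]. For a deterministic schedule, the *cover time* $\mathsf M_t[e]$ is the least $h$ such that every $h$ consecutive steps include a test of $R_e$. The objectives are
$$\mathsf M_e\mathsf M_t=\max_e p_e\mathsf M_t[e],\qquad \mathsf E_e\mathsf M_t=\sum_e p_e\mathsf M_t[e].$$
Interleaving $r$ schedules in round-robin order gives each element a cover time at most $r$ times its best one among them.

A memoryless schedule is a distribution $\boldsymbol q$ on tests. With $Q_e=\sum_{s\in R_e}q_s$, its objectives are $\max_ep_e/Q_e$ and $\sum_ep_e/Q_e$. Their optima can be computed efficiently, and they are lower bounds on the deterministic optima of $\mathsf M_e\mathsf M_t$ and $\mathsf E_e\mathsf M_t$, respectively [5, Theorems 3.1 and 3.2, Lemma 4.4].

The *gap* of an instance is the deterministic optimum of $\mathsf M_e\mathsf M_t$ divided by the memoryless MAX$_e$ optimum. It does not change when the priorities are scaled. With equal priorities, it is the ratio of the minimum cover to the minimum fractional cover. It is always $O(\log n)$ [3, 11]. Mendoza-Cadena et al. [11] show that it is at most 2 when the tests are the independent sets of a matroid.

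## 3 Schedulers for sparse instances

**Theorem 1.** *Fix $d$. Given a $d$-sparse instance and a distribution $\boldsymbol q$ with all $Q_e>0$, one can construct in expected polynomial time a deterministic schedule with*
$$\mathsf M_t[e]=O(\log\log\log n)/Q_e\qquad\text{for all }e.$$
*Hence one schedule, computable in expected polynomial time, approximates both $\mathsf M_e\mathsf M_t$ and $\mathsf E_e\mathsf M_t$ within $O(\log\log\log n)$.*

The schedule is an interleaving of cyclic sequences of polynomial length. We obtain them by drawing a sample from $\boldsymbol q$ and splitting it recursively into consecutive parts.

Each split handles a band of $O(\log\log n)$ scales. It arranges that nearly all ranges at these scales are hit on time, while much larger ranges are divided evenly. The exceptions are repaired by *patches*, which are small enough that the patches of all scales fit in one extra stream.

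We use the following parameters. Let $M=2^b$ be sufficiently large, let $\eta=M^{-1/3}$ and $D=6d+23$, and let $\lambda$ be the least power of two that is at least $128\log b$.

A split produces a sequence of $M^D$ parts, which we group into $M^2$ *segments* of equally many consecutive parts. A *scale* is a power of two $k\in[M/2,M^2]$, so there are $b+2$ scales. For each scale $k$, we also group the parts into $k/\lambda$ *$k$-windows* of equally many consecutive parts. Every window is a union of segments.

**Lemma 4.** *A multiset $X$ of tests with $\log|X|\le M^{1/4}$ can be split into $M^D$ parts, in expected time polynomial in $M$ and the input size, so that the following hold.*

*(a) If $F$ is a trace on $X$, or $X$ itself, and $|F|\ge M^{D+1}/2$, then every part contains $(1\pm3\eta)|F|/M^D$ points of $F$.*

*(b) Every $k$-window has a patch of $O(|X|/(Mk))$ points that hits all traces of size in $[k,2k)$ missed by the window.*

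*Proof.* We first bound the overlap of the small traces. The distinct traces of size less than $2M^2$ have total size at most $d|X|(2M^2)^{d+1}\le M^{2d+3}|X|$. Call a point *busy* if it lies in more than $M^{2d+4}$ of them. There are at most $|X|/M$ busy points.

By Lemma 2, the traces of size in $[k,2k)$ with at least $k/2$ busy points can be hit by $O(|X|/(Mk))$ points. We put these points in the patch of every $k$-window.

Let $\mathcal F_k$ consist of the remaining traces of size in $[k,2k)$, with their busy points removed. Its members have more than $k/2$ points. Two points are *neighbors* if they are equal or share a member of some $\mathcal F_k$. Each point has at most $\Delta=2M^{2d+6}$ neighbors.

For each $k$, fix an order from Lemma 3 for $\mathcal F_k$, with size threshold $k/4$ and $\pi=\lambda/(2k)$. Every head then has more than $k/4$ points. Now run Algorithm 1.

> **Algorithm 1** Split($X$)
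>
> 1. Each point independently becomes *early* or *late*, with probability $1/2$ each. An early point picks a uniform segment.
> 2. For each $k$-window $I$, *flag for $I$* the head of every member of $\mathcal F_k$ that has no early point in $I$.
> 3. Each late point independently *volunteers* for at most one window. It volunteers for each $k$-window for which it is flagged with probability $256b/k$. If these probabilities sum to more than 1, it does not volunteer.
> 4. A volunteer picks a uniform segment of its window. Every other late point picks a uniform segment.
> 5. Each point picks a uniform part of its segment.

There are $2^{O(M^{1/4})}$ points, traces and parts. So we may take union bounds over events of probability $\exp(-\Omega(M^{1/3}))$.

*Flags are rare.* The early points of a $k$-window form an independent sample of rate $\lambda/(2k)$. By Lemma 3 with $a=\lambda/8$, a point is flagged for this window with probability at most $2^{1-\lambda/32}\le b^{-3}$.

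For fixed $k$, the indicators "$x$ is early and lies in the $k$-window $I$" are negatively associated. The flags of a given point for different $k$-windows are nonincreasing functions of disjoint groups of these indicators. They are therefore negatively associated too, and obey the Chernoff bound [7].

Thus, with high probability, every point is flagged for at most $2k/(b^3\lambda)$ of the $k$-windows, for every $k$. The probabilities in step 3 then sum to at most $512(b+2)/(b^2\lambda)\le1$. Also with high probability, every head of a member of $\mathcal F_k$ has at least $k/16$ late points.

*Proof of (b).* Condition on an outcome of step 1 with these two properties. Fix a $k$-window $I$, and let $G$ be the set of late points flagged for it. Its volunteers form an independent sample of $G$ of rate $256b/k$.

Apply Lemma 1 to the traces of $\mathcal F_k$ on $G$, with threshold $k/16$ and $a=16b$. The expected number of exposed points is at most $|X|/M^4$. There are at most $2M^2$ windows. By Markov's inequality, with probability at least $1-2/M$ each of them has at most $|X|/M$ exposed points.

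If $I$ misses a member of $\mathcal F_k$, then the head of that member is flagged, and its late points, at least $k/16$ of them, are all exposed. Lemma 2, applied to the exposed points, completes the patch.

*Proof of (a).* Here we do not condition. Label the segments by binary strings in their natural order. Taking the XOR of all labels with a fixed string permutes the $k$-windows for each $k$, and the heads do not depend on the window. The process is invariant under this operation, so each point lands in a uniform segment.

Give each point an independent seed that determines its random choices. The segment of a point depends only on the seeds of its neighbors. So the number of points of $F$ in a given segment has mean $|F|/M^2$ and depends on at most $\Delta|F|$ seeds, each of which changes it by at most $\Delta$. By the bounded differences inequality [10], its relative error exceeds $\eta$ with probability at most
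$$2\exp\left(-\frac{2\eta^2|F|}{M^4\Delta^3}\right)\le2e^{-M/8}.$$
Given this accuracy, the number of points of $F$ that step 5 puts in a given part is binomial with mean at least $M/4$. Its relative error exceeds $\eta$ with probability at most $2\exp(-M^{1/3}/12)$. A union bound gives (a).

Both conclusions can be checked, so we repeat until they hold. □

**Lemma 5.** *There is a constant $c$ such that, given a multiset $P$ of $N$ tests with $N$ large, we can construct in expected polynomial time a schedule with*
$$\mathsf M_t[e]=O(\log\log\log N)\cdot\frac{N}{|R_e\cap P|}\qquad\text{whenever }1\le|R_e\cap P|\le\frac N{\log^cN}.$$

*Proof.* Let $M$ be the least power of two that is at least $(2\log N)^4$, and let $c=4D+1$. Then $\lambda=O(\log\log\log N)$ and $M^D\le\log^cN$.

For each $i\in\{1,\dots,D\}$ we build one schedule from the multiset $P'$ that has $M^i$ copies of each point of $P$. We then interleave these $D$ schedules. Write $N'=|P'|$, and note that $\log N'\le M^{1/4}$.

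*The main stream.* The multiset $P'$ is the only part of depth 0. As long as $N'M^{-Dg}\ge M^{D+1}$, apply Lemma 4 to all parts of depth $g$, producing the parts of depth $g+1$. List the final parts in order, to obtain a sequence of length $N'$.

There are at most $\log N'/(Db)$ levels, so the errors in (a) multiply to a factor between $1/2$ and $2$. In particular, a part $X$ of depth $g$ has size within a factor 2 of $N'M^{-Dg}$. A $k$-window of $X$ occupies between $\lambda|X|/(2k)$ and $2\lambda|X|/k$ consecutive positions.

*The patch stream.* This sequence also has length $N'$. There are $\Lambda\le M^{1/4}$ pairs $(g,k)$ of a level and a scale. Reserve for each pair one residue class of positions modulo $\Lambda$.

A window with $\ell$ positions has at least $\lfloor\ell/\Lambda\rfloor$ positions reserved for its pair, and its patch has $O(\ell/M)\le\ell/\Lambda$ points. So we can write each patch within the positions of its own window. Fill the unused positions arbitrarily, and alternate between the two streams, cyclically.

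*Cover times.* Fix $e$ as in the statement, and let $r=|R_e\cap P'|$. For one of the $D$ choices of $i$, there is an integer $g\ge0$ with $M^{Dg+1}\le r<M^{Dg+2}$. Since $N'\ge M^Dr$, the parts of depth $g$ are split.

Property (a) applies to $R_e$ at all smaller depths. Hence every part $X$ of depth $g$ contains between $rM^{-Dg}/2$ and $2rM^{-Dg}$ points of $R_e$. This number lies in $[k,2k)$ for some scale $k>rM^{-Dg}/4$.

By (b), each $k$-window of $X$ covers $e$ in one of the two streams. Each such window has at most $16\lambda N'/r$ positions. Taken over all $X$, these windows tile the cycle. So the cover time is at most $64\lambda N'/r=64\lambda N/|R_e\cap P|$. □

*Proof of Theorem 1.* We may assume that $n$ is large. For $W\ge1$, draw a sample $P$ of $N=\lceil24W\ln n\rceil$ tests from $\boldsymbol q$. With high probability, $|R_e\cap P|$ is within a factor 2 of $NQ_e$ for every $e$ with $Q_e\ge1/W$. Lemma 5 then serves all elements with
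$$1/W\le Q_e\le1/W',\qquad\text{where }W'=2\log^cN.$$

Apply this with $W_0=n$, and again with $W_1=W_0'$. What remains are the elements with $Q_e<1/n$ and those with $Q_e>1/W_2$, where $W_2=W_1'=(\log\log n)^{O(1)}$.

For the first group, cycle through one test per element, which gives cover time at most $n<1/Q_e$. Divide the second group into $O(\log W_2)=O(\log\log\log n)$ classes, each with $Q_e\in(2^{-j},2^{1-j}]$ for some $j$. By Lemma 2, applied to the second sample, class $j$ has a cover of size $O(2^j)$. Cycle through each cover, and interleave the classes.

Interleaving the four resulting schedules proves the first claim. For the second, apply the first to the two optimal memoryless schedules and interleave the results. □

## 4 Relating Memoryless and Deterministic Testing on Trees

**Theorem 2.** *For all large $n$, there is an edge-weighted tree and a family of $n$ balls with priorities, such that the resulting tree instance has gap $\Omega(\log\log\log n)$.*

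We first construct a gadget in which meeting all deadlines requires some test to be invoked at twice its share. We then nest the gadget in itself until these excesses exhaust the schedule.

Two ideas in the gadget have earlier sources. Pach, Tardos and Tóth [12] used root-to-leaf paths to obstruct the decomposition of geometric covers. Repeatedly halving a set of candidates is familiar from lower bounds for online set cover [1]. Here the candidates are time scales.

### 4.1 The gadget

Fix an integer $T\ge8$, and put $L=16^T$ and $K=T^2$.

A *batch* of type $A\subseteq[L]$ is a rooted tree whose leaves, at height 0, are the strings in $[K]^L$. A *$j$-cluster* is a set of $K^j$ leaves with a common prefix of length $L-j$. For each $j\in A$, every $j$-cluster is a vertex at height $j$. The root has height $L+1$ and contains all leaves. The parent of a vertex is the lowest vertex above it that contains it. Edge lengths are differences of heights.

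Start from a single root and perform $T$ rounds. In each round, attach to every current leaf one batch of every type, identifying the roots of these batches with that leaf.

After the last round, give every batch leaf $v$ a pendant edge of length $\operatorname{depth}(v)$, its distance from the root. The new endpoint is the *terminal* of $v$. The number of terminals is
$$N=\sum_{i=1}^T(2K)^{Li}.$$

For each leaf $z$ of round $T$ and each $j\in[L]$, let $B(z,j)$ be the ball with center $z$ and radius $\operatorname{depth}(z)+2j+1$. We write $|B|$ for the number of terminals in a ball $B$.

If $v$ is at distance $h$ from the root-to-$z$ path, then its terminal is at distance $\operatorname{depth}(z)+2h$ from $z$. So this terminal lies in $B(z,j)$ exactly when $h\le j$, and in that case it is at least 1 inside the boundary.

Suppose that the path crosses batches of types $A_1,\dots,A_T$, leaving them at the leaves $v_1,\dots,v_T=z$. Identify batch leaves with their terminals. Then $B(z,j)$ has no terminals in other batches, and its terminals in the $i$th batch are:

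- the $j$-cluster of $v_i$, if $j\in A_i$;
- a subset of the $(j-1)$-cluster of $v_i$, determined by $A_i$, $v_i$ and $j$, otherwise.

**Lemma 6.** *Let the time interval $[0,H)$ be divided into blocks of real length $W$. Suppose that each terminal is invoked at most $H/(576W)$ times in $[0,H)$. Then at least half of the blocks contain a half-open interval $I$ such that, for some ball $B$, no terminal of $B$ is invoked during $I$ and $|I|\ge TW/(2|B|)$.*

*Proof.* For $j\in[L]$, divide each block into $K^j$ equal half-open intervals, and let $I_j(t)$ be the one containing $t$. For a batch $\beta$, define
$$\rho_\beta(I)=\frac{W}{K^L|I|}\cdot\#\{\text{invocations of terminals of }\beta\text{ during }I\},\qquad\rho^*_\beta(t)=\max_j\rho_\beta(I_j(t)).$$

Let $t$ be uniform in $[0,H)$. The maximal intervals of our subdivision with $\rho_\beta>x$ are disjoint. As in the Hardy–Littlewood maximal inequality, this gives $\Pr[\rho^*_\beta(t)>x]\le1/(576x)$. For $\theta>0$, taking $x=1/(24\sqrt\theta)$ yields
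$$\mathbb E\min\{1,2\theta\rho^*_\beta(t)\}\le2\theta x+\frac1{576x}=\frac{\sqrt\theta}8.\tag{1}$$

Independently of $t$, choose a path by drawing $A_1,v_1,\dots,A_T,v_T$ uniformly and independently. Say that $j$ is *struck* in round $i$ if a terminal of $B(z,j)$ in the $i$th batch is invoked during $I_j(t)$. This is determined by $t$ and the choices up to round $i$.

Fix $t$ and all choices before $v_i$. These determine the $i$th batch $\beta$. The expected number of invocations of the $j$-cluster of $v_i$ during $I_j(t)$ is exactly $\rho_\beta(I_j(t))$. For its $(j-1)$-cluster, it is $K$ times smaller. So $j$ is struck with probability at most $\rho^*_\beta(t)$ if $j\in A_i$, and at most $\rho^*_\beta(t)/K$ otherwise.

We maintain a set of candidates, starting with $J_0=[L]$. In round $i$, let $J^+=J_{i-1}\cap A_i$ and $J^-=J_{i-1}\setminus A_i$. The round is a *gain* if at most half of $J^+$ is struck. After a gain, $J_i$ consists of the unstruck members of $J^+$. Otherwise it consists of the unstruck members of $J^-$.

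We bound three bad events. In using (1), note that the $i$th batch is independent of $t$.

1. *More than $T/2$ rounds are not gains.* By Markov's inequality and (1) with $\theta=1$, a round fails to be a gain with probability at most $1/8$. So this event has probability at most $1/4$.
2. *In some round, more than half of $J^-$ is struck.* By Markov's inequality and (1) with $\theta=1/K$, this has probability at most $T/(8\sqrt K)=1/8$.
3. *In some round, $|J_{i-1}|\ge2^T$ but $J^+$ or $J^-$ has fewer than $|J_{i-1}|/4$ members.* By Chebyshev's inequality, this has probability at most $4T2^{-T}\le1/8$.

With probability at least $1/2$, none of these occurs. Then $|J_i|\ge L/8^i\ge2^T$ for all $i$, so there is some $j\in J_T$.

This $j$ is never struck, so no terminal of $B(z,j)$ is invoked during $I_j(t)$. It also belongs to $A_i$ in every gain round, so $|B(z,j)|\ge TK^j/2$. Therefore
$$|I_j(t)|=WK^{-j}\ge\frac{TW}{2|B(z,j)|}.$$
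The times $t$ for which some path has this outcome have measure at least $H/2$, so they meet at least half of the blocks. □

### 4.2 Nesting the gadget

*Proof of Theorem 2.* Let $\mathcal T_0$ be a single vertex. To form $\mathcal T_{h+1}$, take a gadget and attach a copy of $\mathcal T_h$ to each terminal, by an edge longer than all radii of the copy. Scale down each such edge and copy, including its radii, until the copy lies within distance less than 1 of its terminal.

The balls of a copy contain no vertices outside it. A ball of the gadget contains a copy if it contains the copy's terminal, and is disjoint from the copy otherwise.

Our instance is $\mathcal T_{N+1}$, with all vertices as tests and all balls of all gadgets as elements. Let $\boldsymbol q$ be uniform on the $N^{N+1}$ copies of $\mathcal T_0$, and set $p_e=Q_e$. The memoryless optimum is then at most 1. Suppose, for a contradiction, that a deterministic schedule has
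$$\mathsf M_t[e]\le\frac{T}{2304\,Q_e}\qquad\text{for all }e.\tag{2}$$

Number the steps from 0, and let $H=N^{N+1}$. For a copy $u$ at nesting depth $g$, let $f(u)$ be $N^g$ times the fraction of the first $H$ steps that invoke a vertex of $u$. The whole tree has depth 0 and $f=1$.

We claim that a copy $u$ of depth $g\le N$ with $f(u)\le1$ has an immediate subcopy $u'$ with $f(u')\le f(u)-1/N$. Applying this $N+1$ times gives a negative value of $f$, which is the desired contradiction.

Let $f_0$ be the contribution to $f(u)$ from the vertices of the top gadget of $u$. The average of $f$ over the $N$ immediate subcopies is $f(u)-f_0$. So the claim holds if $f_0\ge1/N$. It also holds if some subcopy has $f\ge2$, because the others then average at most
$$\frac{Nf(u)-2}{N-1}\le f(u)-\frac1N.$$

In the remaining case, put $W=N^{g+1}/1152$, so that $H/W$ is an integer. Count an invocation inside a subcopy as an invocation of its terminal, and ignore all other invocations. Each terminal is then invoked fewer than $2H/N^{g+1}=H/(576W)$ times, so Lemma 6 applies.

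The vertices of the top gadget itself are invoked fewer than $H/N^{g+1}=H/(1152W)$ times, hence in fewer than half of the blocks. So one of the blocks given by Lemma 6 has no such invocation. In it, some ball $B$ of the top gadget is entirely uncovered throughout a half-open interval of length at least $TW/(2|B|)$.

The corresponding element has $Q_e=|B|/N^{g+1}$, so this length is at least $T/(2304Q_e)$. Its cover time is strictly larger, contrary to (2). This proves the claim, and hence the gap is at least $T/2304$.

The instance has $n\le2LN^{N+1}$ elements, and $\log N=O(LT\log T)=2^{O(T)}$. So $\log\log\log n=O(T)$. Other values of $n$ are reached by duplicating elements. □

## 5 More on disks and trees

### 5.1 Disks

**Lemma 7.** *Every instance formed by the vertices and balls of an edge-weighted tree can be realized by points and disks in the plane. Either the points or the disks may serve as the tests.*

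*Proof.* Enlarge the radii slightly, so that no vertex is on the boundary of a ball. After perturbing, scaling and subdividing, we may assume that all edges have length 1. Root the tree. Attach a new leaf for each test at its vertex, and for each element at its center.

For such a leaf $u$, let $h_u$ be the depth of its parent. For a test $s$ put $w_s=h_s/2$. For an element $e$ of radius $r_e$ put $w_e=(h_e-r_e)/2$. Let $\delta$ be the depth of the lowest common ancestor of $s$ and $e$. Then $\delta>w_s+w_e$ if $s$ covers $e$, and $\delta<w_s+w_e$ otherwise.

Number the children of each vertex, and let $c_0,c_1,\dots$ be the numbers along the path to $u$. Set $x_u=\sum_ic_i\theta^i$ and $y_u=\theta^{w_u}$. As $\theta\to0$, we have $|x_s-x_e|=\Theta(\theta^\delta)$. So for small $\theta$, we have $|x_s-x_e|<y_sy_e$ if $s$ covers $e$, and $|x_s-x_e|>y_sy_e$ otherwise.

The disk with center $(x_u,\kappa y_u^2)$ and radius $\kappa y_u^2$ contains the point $(x_v,y_v^2/(2\kappa))$ exactly when
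$$(x_u-x_v)^2+\frac{y_v^4}{4\kappa^2}\le y_u^2y_v^2.$$
For large $\kappa$ this realizes the instance, with either assignment of roles. □

In particular, instances of tree balls are sparse, and Theorems 1 and 2 apply to both classes.

**Corollary 1.** *The worst-case gap is $\Theta(\log\log\log n)$ for balls in edge-weighted trees, for hitting disks by points, and for covering points by disks.*

Recall that an $\epsilon$-net for disks, in a set of $m$ points, is a subset that hits every disk containing at least $\epsilon m$ of the points.

**Corollary 2.** *For any $m$ points in the plane, there is an infinite sequence of these points in which, simultaneously for all $\epsilon\in(0,1]$, every $O(\epsilon^{-1}\log\log\log m)$ consecutive terms form an $\epsilon$-net for disks. The factor $\log\log\log m$ cannot be replaced by $o(\log\log\log m)$.*

*Proof.* Disks have $O(m^3)$ distinct traces, so Theorem 1 with uniform $\boldsymbol q$ gives the sequence. For the lower bound, realize $\mathcal T_{N+1}$ by Lemma 7, and keep only the $m=N^{N+1}$ points in the support of $\boldsymbol q$. Every sequence of these points violates (2) for some disk $e$. Take $\epsilon=Q_e$. □

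### 5.2 Paths and general subtrees

**Theorem 3.** *The worst-case gap of tree instances is $\Theta(1)$ when the ranges are paths, and $\Theta(\log n)$ when they are arbitrary subtrees.*

*Proof for paths.* We use the repeated halving familiar from discrepancy theory. Serve the elements with $Q_e<1/n$ in a separate round-robin stream. For the others, sample $N$ tests from an optimal $\boldsymbol q$, where $N$ is a sufficiently large power of two.

Root the tree, and regard the copies of a vertex as stacked vertically. Each remaining path then contains a vertical subpath with $r\ge\max\{3,NQ_e/4\}$ sample points.

To halve a part $X$ of even size, color its points by the parity of their number of ancestors in $X$. Then flip the colors of a prefix of $X$ in preorder. As the prefix grows, the even difference between the sizes of the color classes changes in steps of 2 and ends at its negative. So some prefix equalizes the classes.

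A vertical path now consists of at most two alternating stretches, so its imbalance is at most 2. After $g$ halvings, every part therefore contains at least $r2^{-g}-2$ points of our subpath. Cycle through the final parts in order. Taking the largest $g$ with $r2^{-g}\ge3$ gives cover time at most $12N/r=O(1/Q_e)$.

*Proof for subtrees.* The upper bound is the general one [3, 11]. For the lower bound, let $K=2^h$ with $h\ge1$, and take the complete binary tree of depth $K+h$.

For each vertex $u$ of depth $j<K$, and each set $A$ of exactly half of its $K$ descendants at depth $j+h$, create an element of priority $2^{-j}$. Its range consists of the paths from $u$ to $A$ and all descendants of $A$. There are $n\le4^K$ elements. The uniform distribution on the leaves has memoryless cost 2.

Suppose that $\mathsf M_e\mathsf M_t\le C$ for an integer $C$. In any $C2^j$ consecutive steps, more than half of the vertices at depth $j+h$ must be equal to, above, or below an invoked vertex of depth at least $j$. Otherwise some choice of $u$ and $A$ gives an uncovered element. An invocation at depth $i\ge j$ accounts for at most $2^{j+h-i}+1$ of these vertices.

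Let $f_i$ be the fraction of the first $C2^K$ steps spent at depth $i$. Averaging over consecutive runs of $C2^j$ steps gives
$$\frac1K+\sum_{i\ge j}f_i2^{j-i}\ge\frac1{2C}.$$
Summing over $j<K$ yields $3\ge K/(2C)$. Hence $C\ge K/6=\Omega(\log n)$. □

## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 39(2), 2009.
2. T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *SODA*, 2012.
3. S. Cicerone, G. Di Stefano, L. Gąsieniec, T. Jurdziński, A. Navarra, T. Radzik, and G. Stachowiak. Fair hitting sequence problem: scheduling activities with varied frequency requirements. In *CIAC*, 2019.
4. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.
5. E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz, and Y. Tzur. Probe scheduling for efficient detection of silent failures. arXiv:1302.0792, 2013.
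6. E. Cohen, H. Kaplan, and Y. Mansour. Scheduling subset tests: one-time, continuous, and how they relate. In *APPROX*, 2013.
7. D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures Algorithms*, 13(2), 1998.
8. D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.
9. J. Matoušek, R. Seidel, and E. Welzl. How to net a lot with little: small ε-nets for disks and halfspaces. In *SoCG*, 1990.
10. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.
11. M. Mendoza-Cadena, A. Merino, M. A. Nielsen, and K. Schewior. Combinatorial perpetual scheduling: existence and computation of low-height schedules. arXiv:2602.11826, 2026.
12. J. Pach, G. Tardos, and G. Tóth. Indecomposable coverings. *Canad. Math. Bull.*, 52(3), 2009.
13. K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *STOC*, 2010.
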